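# Deflated Chain of LoRA: A Square-Root Law for the Price of Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Large pre-trained models are commonly adapted through low-rank updates (LoRA), and chains of such updates have convergence guarantees comparable to those of full-parameter fine-tuning (FPFT). The guarantee for Randomized Asymmetric Chain of LoRA (RAC-LoRA) is slower than that of FPFT by a factor $n/r$, the layer width divided by the rank. We determine the price of low rank in terms of the loss instead of the width. Let the loss be $L$-smooth with Hessian trace at most $\tau$, and let $d=\tau/L$ be its effective dimension. We introduce Deflated Chain of LoRA, which attains the guarantees of gradient descent and SGD at a slowdown of $O(1+\sqrt d/r)$ for every width.

Our main result concerns convex losses. Let $R$ bound the Frobenius norm of the optimal update, which may have full rank, and let $\kappa=LR^2/\varepsilon$. In wide layers, the optimal number of rank-$r$ adapter gradients needed for accuracy $\varepsilon$ is $\sqrt\kappa+\sqrt{d\kappa}/r$, up to a factor $\kappa^{o(1)}$. For methods that always freeze the same factor, as RAC-LoRA does, it is $\sqrt\kappa+d\kappa/r$. Thus rank $\sqrt d$ suffices to match accelerated FPFT up to $\kappa^{o(1)}$, and using both factors is quadratically more efficient than using one.

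## 1 Introduction

Fine-tuning adapts a pre-trained network to a new task. For large networks it is expensive to form and store a gradient for every weight, so practitioners restrict the form of the update.

**Low effective dimension.** The usual justification is that fine-tuning has far fewer relevant directions than parameters (Li et al., 2018; Aghajanyan et al., 2020). Hessian spectra of neural networks point the same way (Sagun et al., 2017). The relevant directions need not be low-rank matrices, however. So this observation does not by itself say which rank is needed or how fast low-rank training can be.

### 1.1 Low-Rank Adaptation (LoRA) and its chains

LoRA (Hu et al., 2021) trains $W=W^0+BA$, where $W^0\in\mathbb R^{m\times n}$ is frozen, $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$. We absorb the scaling factor into $B$. Backpropagation through the adapter returns $B^\top\nabla f(W)$ and $\nabla f(W)A^\top$. ReLoRA (Lialin et al., 2023) and Chain of LoRA (Xia et al., 2024) repeatedly merge the adapter into the weights and start a new one.

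### 1.2 Randomized Asymmetric Chain of LoRA (RAC-LoRA)

Malinovsky et al. (2024) combine chaining with the asymmetric adapters of Zhu et al. (2024). One factor, chosen in advance, is redrawn at random and frozen in every link. With isotropic sketches, they obtain the rates of gradient descent multiplied by $n/r$ or $m/r$, depending on the side.

## 2 Problem Formulation and Summary of Contributions

### 2.1 Problem formulation

We minimize $f:\mathbb R^{m\times n}\to\mathbb R$ starting from $W^0$. We write $\|\cdot\|$ for the Frobenius norm, $f^\star=\inf f>-\infty$ and $\Delta=f(W^0)-f^\star$.

**Definition 2.1 (LoRA call).** A rank-$r$ call takes $(W,B,A)$ and returns $f(W)$, $B^\top\nabla f(W)$ and $\nabla f(W)A^\top$. A method is *asymmetric* if it receives only one of the two products, always the same one.

A call is one backward pass through the adapter $BA$ placed on the merged weights $W-BA$. Methods may be randomized and adaptive. RAC-LoRA with any gradient-based inner solver is asymmetric.

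### 2.2 What existing theory leaves open

- The factor $n/r$ grows with the width, however simple the task is. Without structure, dimension factors are to be expected under partial information. See Dorn et al. (2026) for function values.
- Analyses of a single adapter, such as Wang et al. (2026), bound stationarity of the factorized problem. This does not compare the loss with that of FPFT.
- For random-direction and random-subspace methods, the ambient dimension can be replaced by the effective dimension (Malladi et al., 2023; Omiya et al., 2026). The slowdown is then linear in $d$.
- The accelerated bounds of Yue et al. (2023) involve the sum of the square roots of the Hessian eigenvalues, which the trace does not control independently of the dimension. They also require a quadratic loss or a Lipschitz Hessian.

### 2.3 Contributions

**Table 1.** Number of calls, up to constants. The lower bounds hold for sufficiently wide layers. In the first row the goal is gradient norm at most $\varepsilon$. PL stands for Polyak–Łojasiewicz.

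| Loss | Access | Upper bound | Lower bound | Proofs |
|---|---|---|---|---|
| Non-convex | LoRA | $(1+\sqrt d/r)L\Delta/\varepsilon^2$ | – | App. B |
| PL | LoRA | $(1+\sqrt d/r)\frac L\mu\log\frac\Delta\varepsilon$ | – | App. B |
| Convex | full gradient | $\sqrt\kappa$ (Nesterov, 2004) | $\sqrt{\kappa/\log\kappa}$ | App. D |
| Convex | LoRA | $\kappa^{o(1)}(\sqrt\kappa+\sqrt{d\kappa}/r)$ | $\sqrt{\kappa/\log\kappa}+\sqrt{d\kappa}/r$ | App. C, D |
| Convex | asymmetric | $\kappa^{o(1)}(\sqrt\kappa+d\kappa/r)$ | $\sqrt{\kappa/\log\kappa}+d\kappa/r$ | App. C, D |

- We give an unbiased rank-$2k$ gradient estimator whose effect on the loss decays as $1/k^2$, even when the Hessian changes from point to point. It borrows from Hutch++ (Meyer et al., 2021) the idea of deflating first and sampling the remainder. It can also be viewed as an induced compressor (Horváth and Richtárik, 2021) built on a power step (Vogels et al., 2019). Amsel et al. (2025) found a related quadratic gain from two-sided products when learning a fixed structured matrix.
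- We give a recursive accelerated method that keeps the sketching errors from accumulating. This is the main technical step. It assumes no continuity of the Hessian and no low-rank structure of the solution.
- We prove lower bounds for all randomized methods that match the convex rates up to $\kappa^{o(1)}$.

**Federated learning.** A call is linear in $f$. If $f$ is an average of client losses, one communication round of $O(r(m+n))$ returned numbers per client answers a call exactly. The upper bounds therefore also bound the number of rounds, with no assumption on heterogeneity.

## 3 Where the Square Root Comes From

**Assumption 3.1 (Lipschitz gradient).** For all $W,V$, we have $\|\nabla f(W)-\nabla f(V)\|\le L\|W-V\|$.

Let $\Xi$ be an $m\times n$ standard Gaussian matrix. Let $\mathcal K_\tau$ be the set of convex functions $\varphi:\mathbb R^{m\times n}\to\mathbb R$ such that
$$\mathbb E\varphi(X+\sigma\Xi)\le\varphi(X)+\tau\sigma^2/2\qquad\text{for all }X,\sigma .$$
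By the heat equation, $\mathcal K_\tau$ contains every convex function with Lipschitz gradient and $\operatorname{tr}\nabla^2\varphi\le\tau$ almost everywhere.

**Assumption 3.2 (Trace bound).** For every $W$ there is $\varphi_W\in\mathcal K_\tau$ with $f\le\varphi_W$ everywhere and $f(W)=\varphi_W(W)$. We take $\tau\ge L$ and put $d=\tau/L$.

For convex $f$ this says exactly that $f\in\mathcal K_\tau$. The assumption also covers non-convex losses that satisfy
$$f(W+D)\le f(W)+\langle\nabla f(W),D\rangle+\tfrac12\langle D,\mathbf L_WD\rangle,\qquad \mathbf L_W\succeq0,\quad\operatorname{tr}\mathbf L_W\le\tau .$$
Every $L$-smooth loss qualifies with $d=mn$. For square layers, $\sqrt d/r$ is therefore never worse than $n/r$.

**Two examples.** Consider an isotropic quadratic in $d$ of the entries of $W$, with an unknown minimizer.

If the entries form a $\sqrt d\times\sqrt d$ block, a call reveals about $r\sqrt d$ of the $d$ unknown numbers. Every method then needs about $\sqrt d/r$ calls.

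If the entries lie in one column, $B^\top\nabla f$ reveals only $r$ numbers. A method that always freezes $B$ then needs about $d/r$ calls.

Our upper bounds show that, once both factors are used, the first example is essentially the worst one.

## 4 Deflated Chain of LoRA (DC-LoRA)

**Definition 4.1 (Deflated sketch).** For $G\in\mathbb R^{m\times n}$ and an integer $k\ge1$, draw independent standard Gaussian matrices $S\in\mathbb R^{m\times k}$ and $\Omega\in\mathbb R^{n\times k}$. Let the columns of $V$ be an orthonormal basis of the row space of $S^\top G$. Set
$$\mathrm{Sk}_k(G)=GVV^\top+\tfrac1k\,G(I-VV^\top)\Omega\Omega^\top .$$

**Definition 4.2 (One-sided sketch).** The one-sided sketch of $G$ is $\frac1kG\Omega\Omega^\top$.

> **Algorithm 1 (DC-LoRA).** Parameters: model $W^0$, sketch size $k$, stepsize $\gamma$, chain length $T$.
>
> For $t=0,\dots,T-1$, with $G^t$ denoting the full or minibatch gradient at $W^t$:
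> 1. Freeze $B=S$, read $S^\top G^t$, and compute $V$.
> 2. Freeze $A=V^\top$ and read $G^tV$.
> 3. Freeze $A=\Omega^\top(I-VV^\top)$ and read $G^t(I-VV^\top)\Omega$.
> 4. Merge: $W^{t+1}=W^t-\gamma\,\mathrm{Sk}_k(G^t)$.

**Description of the algorithm.** Each of the first three steps takes the gradient of a zero-initialized factor while the other factor is frozen. All three use the same minibatch, and $G^t$ itself is never formed. A sketch costs at most $3\lceil k/r\rceil$ calls and has rank at most $2k$. One part of the update lies in a learned subspace and the other in a random one.

## 5 Theory

### 5.1 The error of one update

The Frobenius norm of $\mathrm{Sk}_k(G)-G$ grows with the width. We measure the error by its effect on the loss instead.

**Definition 5.1.** An integrable random matrix $N$ has *level $v$* if
$$\mathbb E\varphi(X+N)\le\varphi(X)+\tau v/2$$
for all $\tau>0$, all $\varphi\in\mathcal K_\tau$ and all deterministic $X$.

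**Lemma 5.2.** The error $\mathrm{Sk}_k(G)-G$ has level $\omega\|G\|^2$ with $\omega=176/k^2$. For the one-sided sketch the same holds with $\omega=20/k$.

Applying the lemma to $G=U-W^0$ and $\varphi_U$ shows which rank an adapter needs.

**Corollary 5.3.** Let Assumption 3.2 hold. For every $U$ there is $W$ with $\operatorname{rank}(W-W^0)\le2k$ and
$$f(W)\le f(U)+88\,\tau\|U-W^0\|^2/k^2 .$$

### 5.2 Convergence results

**Theorem 5.4.** Let Assumptions 3.1 and 3.2 hold. Let $G^t$ be conditionally unbiased for $\nabla f(W^t)$ with variance at most $\sigma^2$. Put $L_k=L+176\tau/k^2$ and let $0<\gamma\le1/L_k$. Then Algorithm 1 satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(W^t)\|^2\le\frac{2\Delta}{\gamma T}+\gamma L_k\sigma^2 .$$
If also $\|\nabla f\|^2\ge2\mu(f-f^\star)$, then
$$\mathbb Ef(W^T)-f^\star\le(1-\gamma\mu)^T\Delta+\frac{\gamma L_k\sigma^2}{2\mu}.$$

Taking $k=\lceil\sqrt d\,\rceil$ gives the standard rates of full gradient descent and SGD, at $O(1+\sqrt d/r)$ calls per step.

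We now state the main result. For a sufficiently large absolute constant $c$, write
$$\Lambda(x)=\exp\Big(c\sqrt{\ln(x+16)\,\ln\ln(x+16)}\Big)=x^{o(1)} .$$

**Theorem 5.5.** Let $f$ be convex, let Assumptions 3.1 and 3.2 hold, and let $\gamma\ge1/L$. Accelerated DC-LoRA (Appendix C) makes at most
$$\Lambda(L\gamma)\Big(\sqrt{L\gamma}+\frac{\sqrt{\tau\gamma}}r\Big)$$
calls. It returns $\widehat W$ with $\operatorname{rank}(\widehat W-W^0)=O(\sqrt{\tau\gamma})$ and
$$\mathbb Ef(\widehat W)\le\min_U\Big\{f(U)+\frac{\|U-W^0\|^2}{2\gamma}\Big\}.$$
Every point that it stores or queries differs from $W^0$ by a matrix of rank at most $\Lambda(L\gamma)\sqrt{\tau\gamma}$.

An asymmetric variant attains the same bound on the loss with $\Lambda(L\gamma)(\sqrt{L\gamma}+\tau\gamma/r)$ calls.

The difficulty is that momentum sums the sketching errors. The direct estimate for Nesterov's method asks for $k\approx\sqrt{d\kappa}$ at each of its $\sqrt\kappa$ steps, which is our entire budget spent at every step.

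We avoid this by nesting accelerated methods on Moreau envelopes. An inner run returns a point whose *gradient* approximates the gradient of the envelope. The outer run sketches that gradient afresh, so the noise collected in the inner point never enters the outer iterates. Outer runs use a few large sketches and inner runs use many small ones. Every scale then costs about the same.

### 5.3 Lower bounds

Let $\mathcal F(L,\tau,R)$ be the class of convex losses that satisfy both assumptions and have a minimizer within distance $R$ of $W^0$.

**Theorem 5.6.** Let $T\ge1$ and $\min(m,n)\ge8rT$. For every randomized method making at most $T$ calls, the supremum of $\mathbb Ef(\widehat W)-f^\star$ over $\mathcal F(L,\tau,R)$ is at least:

1. $\dfrac{R^2}4\min\Big\{L,\dfrac\tau{36r^2T^2}\Big\}$;
2. $\dfrac{R^2}4\min\Big\{L,\dfrac\tau{4rT}\Big\}$, if the method is asymmetric;
3. $\dfrac{LR^2}{2^{14}\,T^2\ln(8T+1)}$, even if the method receives full gradients.

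Moreover, if $\min(m,n)\ge2k$, there is a loss in the class for which every update of rank at most $k$ has error at least $\frac{R^2}4\min\{L,\tau/(4k^2)\}$.

Combining this with Theorem 5.5 at $\gamma=R^2/(2\varepsilon)$ gives the following.

**Corollary 5.7 (Square-root law).** Let $\kappa=LR^2/\varepsilon\ge8$ and let the layer be sufficiently wide. Up to a factor $\kappa^{o(1)}$ that does not depend on $m,n,d,r$, the minimax number of calls needed for expected error $\varepsilon$ on $\mathcal F(L,\tau,R)$ is
$$\sqrt\kappa\,\Big(1+\frac{\sqrt d}r\Big)\ \text{ for general methods},\qquad \sqrt\kappa+\frac{d\kappa}r\ \text{ for asymmetric methods}.$$
The rank $O(\sqrt{d\kappa})$ of the final update in Theorem 5.5 is optimal up to a constant.

For fixed $r$ and $d$, the optimal error after $T$ calls is thus $T^{-2+o(1)}$ when both factors are used and $T^{-1+o(1)}$ when one is always frozen.

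## 6 Conclusion

For convex losses on wide layers, low-rank access to the gradient costs a factor $1+\sqrt d/r$ relative to FPFT, up to $\kappa^{o(1)}$. Always freezing the same factor rules out acceleration at any fixed rank.

Two questions remain open. We have not proved matching lower bounds for the non-convex and PL rates, and we do not know whether $\Lambda$ can be removed. The accelerated method has large constants and is meant to establish the complexity. We report no experiments.

## References

- J. Abernethy, C. Lee, A. Tewari. Fighting bandits with a new kind of smoothness. NeurIPS, 2015.
- A. Aghajanyan, L. Zettlemoyer, S. Gupta. Intrinsic dimensionality explains the effectiveness of language model fine-tuning. arXiv:2012.13255, 2020.
- Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
- N. Amsel et al. Query efficient structured matrix learning. arXiv, 2025.
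- M. Arcones, E. Giné. On decoupling, series expansions, and tail behavior of chaos processes. J. Theoret. Probab., 1993.
- M. Dereziński, A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv, 2025.
- Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. GAFA Seminar, 1988.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.
- S. Horváth, P. Richtárik. A better alternative to error feedback for communication-efficient distributed learning. ICLR, 2021.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.
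- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- C. Li, H. Farkhoor, R. Liu, J. Yosinski. Measuring the intrinsic dimension of objective landscapes. ICLR, 2018.
- V. Lialin et al. ReLoRA: High-rank training through low-rank updates. arXiv:2307.05695, 2023.
- H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.
- G. Malinovsky et al. Randomized Asymmetric Chain of LoRA: The first meaningful theoretical framework for low-rank adaptation. arXiv:2410.08305, 2024.
- S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.
- R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: Optimal stochastic trace estimation. SOSA, 2021.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- G. Omiya, P.-L. Poirion, A. Takeda. Randomized subspace gradient descent without smoothness information: Adapting to matrix smoothness. arXiv:2612.46709, 2026.
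- L. Sagun et al. Empirical analysis of the Hessian of over-parametrized neural networks. arXiv:1706.04454, 2017.
- T. Vogels, S. P. Karimireddy, M. Jaggi. PowerSGD: Practical low-rank gradient compression for distributed optimization. NeurIPS, 2019.
- R. Wang, C. Liu, J. C. S. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.
- W. Xia, C. Qin, E. Hazan. Chain of LoRA: Efficient fine-tuning of language models via residual learning. arXiv:2401.04151, 2024.
- P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. COLT, 2023.
- J. Zhu et al. Asymmetry in low-rank adapters of foundation models. arXiv:2402.16842, 2024.

# Appendix

## A Analysis of the Deflated Sketch

We use three properties of levels.

- **(L1)** A centered Gaussian matrix with covariance $\preceq vI$ has level $v$. To see this, add an independent Gaussian that raises the covariance to $vI$ and apply Jensen's inequality.
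- **(L2)** If $N$ has level $v$ and $a\in\mathbb R$, then $aN$ has level $a^2v$. Indeed, $\varphi(X+a\,\cdot)\in\mathcal K_{a^2\tau}$.
- **(L3)** Suppose that each $N_s$ has level $v_s$ conditionally on a history that determines $v_s$ and all earlier terms. Then $\sum_sN_s$ has level $\sum_s\mathbb Ev_s$. This follows by removing the terms one at a time, starting with the last.

We also use two classical Gaussian inequalities. Let $\lambda_k$ be the expected norm of a standard Gaussian vector in $\mathbb R^k$, so that $\lambda_k^2\ge k/2$.

- **(G1)** Let $\mathcal U$ be a compact subset of the unit sphere in $\mathbb R^m$, and let $w=\mathbb E\max_{u\in\mathcal U}\langle z,u\rangle$ for a standard Gaussian $z$. Then $\mathbb E\min_{u\in\mathcal U}\|S^\top u\|\ge\lambda_k-w$ (Gordon, 1988). If $w\le\lambda_k$, Gaussian concentration shows that $\ker S^\top$ meets $\mathcal U$ with probability at most $e^{-(\lambda_k-w)^2/2}$.
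- **(G2)** For fixed $M$, we have $\mathbb E\|M\Omega\|_{\rm op}\le\|M\|+\sqrt k\|M\|_{\rm op}$ (Halko et al., 2011, Proposition 10.1). By the Gaussian Poincaré inequality, the variance is at most $\|M\|_{\rm op}^2$. Hence $\mathbb E\|M\Omega\|_{\rm op}^2\le2\|M\|^2+3k\|M\|_{\rm op}^2$.

### A.1 Proof of Lemma 5.2

Assume $G\ne0$ and put $M=G(I-VV^\top)$. Then $\|M\|\le\|G\|$, and the error is $N=M(\Omega\Omega^\top/k-I)$.

**The remainder has small operator norm.** Let $\rho=2\|G\|/\lambda_k$. Let $\mathcal U$ be the set of unit vectors $u$ such that $\rho u=Gx$ for some $\|x\|\le1$. If $\mathcal U$ is nonempty, then $w\le\mathbb E\|G^\top z\|/\rho\le\lambda_k/2$.

Since $S^\top M=0$, the event $\|M\|_{\rm op}\ge\rho$ implies that $\ker S^\top$ meets $\mathcal U$. By (G1) and the inequality $e^{-x/8}\le3/x$,
$$\mathbb E\|M\|_{\rm op}^2\le\rho^2+\|G\|^2e^{-\lambda_k^2/8}\le\frac{7\|G\|^2}{\lambda_k^2}\le\frac{14\|G\|^2}k.\tag{1}$$

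**Decoupling.** This step is the standard Gaussian decoupling argument (Arcones and Giné, 1993). Condition on $S$. Let $\Omega'$ be an independent copy of $\Omega$, and put $\Omega_\pm=(\Omega\pm\Omega')/\sqrt2$. These are independent standard Gaussian matrices, and
$$\Omega\Omega^\top-\Omega'\Omega'^\top=\Omega_+\Omega_-^\top+\Omega_-\Omega_+^\top .$$
Let $\varphi\in\mathcal K_\tau$. We apply Jensen's inequality in $\Omega'$, and then convexity together with the fact that the two summands have the same law:
$$\mathbb E\varphi(X+N)\le\mathbb E\varphi\Big(X+\tfrac1kM(\Omega_+\Omega_-^\top+\Omega_-\Omega_+^\top)\Big)\le\mathbb E\varphi\Big(X+\tfrac2kM\Omega_+\Omega_-^\top\Big).$$
Given $\Omega_+$, the last perturbation is Gaussian with covariance $\preceq4k^{-2}\|M\Omega_+\|_{\rm op}^2I$. By (L1) and (G2), after averaging over $S$, the matrix $N$ has level
$$\frac4{k^2}\Big(2\|G\|^2+3k\,\mathbb E\|M\|_{\rm op}^2\Big).$$
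By (1), this is at most $176\|G\|^2/k^2$. For the one-sided sketch we have $M=G$, and the same expression is at most $20\|G\|^2/k$. ∎

## B Analysis of DC-LoRA with Gradient Descent and SGD

### B.1 Proof of Theorem 5.4

Condition on $W^t$ and $G^t$, and let $Y=W^t-\gamma G^t$. Lemma 5.2 and (L2), applied to the majorant $\varphi_Y$, give
$$\mathbb Ef(W^{t+1})\le f(Y)+\tfrac12\tau\omega\gamma^2\|G^t\|^2\le f(W^t)-\gamma\langle\nabla f(W^t),G^t\rangle+\tfrac12L_k\gamma^2\|G^t\|^2 .$$
Averaging over $G^t$ and using $\gamma L_k\le1$, we obtain
$$\mathbb E[f(W^{t+1})\mid W^t]\le f(W^t)-\tfrac\gamma2\|\nabla f(W^t)\|^2+\tfrac12L_k\gamma^2\sigma^2 .$$
Summing over $t$ proves the first claim.

Under the PL condition, the gaps $e_t=\mathbb Ef(W^t)-f^\star$ satisfy $e_{t+1}\le(1-\gamma\mu)e_t+L_k\gamma^2\sigma^2/2$. Unrolling this recursion proves the second claim. ∎

## C Analysis of Accelerated DC-LoRA

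Acceleration on a Moreau envelope is the basis of Catalyst (Lin et al., 2015). Hierarchies of regularized problems appear in Allen-Zhu (2018) and, for linear systems, in Dereziński and Sidford (2025). Subtracting a reference gradient is the control variate of Johnson and Zhang (2013). The new issue here is that the errors in the iterates have no width-free bound in norm.

Throughout this appendix, $f$ is convex, $L$-smooth and in $\mathcal K_\tau$. We write $|X|=(\mathbb E\|X\|^2)^{1/2}$. The symbol $\mathrm{Sk}$ denotes either of the two sketches, drawn with fresh randomness, and $\omega$ is its constant from Lemma 5.2.

### C.1 Tilts, envelopes and solvers

Let $\mathcal T$ consist of $f$ and all its *tilts* $f-\langle\nabla f(X),\cdot\rangle$. A tilt is represented by its point $X$. Every $g\in\mathcal T$ is $L$-smooth and lies in $\mathcal K_\tau$, and a call to $g$ costs at most two calls to $f$. Moreover,
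$$g-\langle\nabla g(X),\cdot\rangle=f-\langle\nabla f(X),\cdot\rangle,$$
so repeated tilting does not increase this cost.

The Moreau envelope
$$g_\gamma(C)=\min_Y\Big\{g(Y)+\frac{\|Y-C\|^2}{2\gamma}\Big\}$$
is convex and $1/\gamma$-smooth. Its gradient $P=\nabla g_\gamma(C)$ is the unique solution of the first equation below, and it satisfies the second:
$$P=\nabla g(C-\gamma P),\qquad g_\gamma(C)=g(C-\gamma P)+\tfrac\gamma2\|P\|^2.\tag{2}$$
We also have $g_\gamma\in\mathcal K_\tau$, because $g_\gamma(C+\sigma\Xi)\le g(C-\gamma P+\sigma\Xi)+\frac\gamma2\|P\|^2$.

**Definition C.1.** A *$\gamma$-solver* takes any $g\in\mathcal T$ and any point $C$. It returns a random point $X$ with
$$|\nabla g(X)-\nabla g_\gamma(C)|\le\tfrac14\|\nabla g_\gamma(C)\| .$$

The point $X$ need not be close to the proximal point. By (2), returning $X=C$ is a $\gamma$-solver whenever $\gamma\le1/(4L)$. This solver makes no calls.

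### C.2 Stability of gradients under correlated noise

The iterates depend on earlier sketching errors, so Definition 5.1 cannot be applied at an iterate. The next lemma allows arbitrary dependence.

**Lemma C.2.** Let $F\in\mathcal K_\tau$ be $1/\gamma$-smooth and let $N$ have level $v$. Let $Y$ be any square-integrable random point on the same probability space. For every deterministic $U$ and every $s\in(0,\frac12]$,
$$|\nabla F(Y+N)-\nabla F(Y)|^2\le\frac{8s\,|Y-U|^2}{\gamma^2}+\frac{2\tau v}{\gamma s}.$$

*Proof.* After subtracting an affine function, we may assume $F(U)=0$ and $\nabla F(U)=0$. Then $F\ge0$. Put $Y'=U+(Y-U)/(1-s)$. Convexity and smoothness give
$$F(Y')\le F(Y)+\|\nabla F(Y')\|\,\|Y'-Y\|\le F(Y)+\frac{s\|Y-U\|^2}{\gamma(1-s)^2}.$$
Since $Y\pm N=(1-s)Y'+s(U\pm N/s)$, it follows that
$$F(Y\pm N)-F(Y)\le\frac{2s}\gamma\|Y-U\|^2+sF(U\pm N/s).$$
By (L2), the last term has expectation at most $\tau v/(2s)$.

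On the other hand, every convex $1/\gamma$-smooth function satisfies
$$F(Y+N)-F(Y)\ge\langle\nabla F(Y),N\rangle+\tfrac\gamma2\|\nabla F(Y+N)-\nabla F(Y)\|^2$$
and $F(Y-N)-F(Y)\ge-\langle\nabla F(Y),N\rangle$. Adding the two signs and taking expectations proves the claim. ∎

### C.3 Raising the accuracy of a solver

**Lemma C.3.** Suppose that we have a $\gamma$-solver, that $0<\delta\le1$, and that $\tau\gamma\omega\le\delta^2/100$. There is a procedure $\mathrm{Refine}(g,C)$ that returns a point $X$ with
$$|\nabla g(X)-\nabla g_\gamma(C)|\le\delta\|\nabla g_\gamma(C)\| .$$
It uses $I=\lceil\log_2(2/\delta)\rceil$ runs of the solver and at most $I$ sketches.

*Proof.* Let $P^\star=\nabla g_\gamma(C)$ and $P_0=0$. For $i=0,\dots,I-1$, run the solver on
$$\tilde g=g-\langle P_i,\cdot\rangle\in\mathcal T,\qquad\tilde C=C-\gamma\,\mathrm{Sk}(P_i).$$
Call its output $X_{i+1}$ and put $P_{i+1}=\nabla g(X_{i+1})$. Return $X_I$.

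By (2),
$$\nabla\tilde g_\gamma(\tilde C)=\nabla g_\gamma(C+N_i)-P_i,\qquad N_i=\gamma\big(P_i-\mathrm{Sk}(P_i)\big).$$
The guarantee of the solver, applied conditionally on its input, therefore gives
$$|P_{i+1}-\nabla g_\gamma(C+N_i)|\le\tfrac14|P_i-\nabla g_\gamma(C+N_i)| .$$
The matrix $N_i$ has level $\gamma^2\omega|P_i|^2$. Lemma C.2 with $Y=U=C$ and $s=\frac12$ yields
$$|\nabla g_\gamma(C+N_i)-P^\star|\le2\sqrt{\tau\gamma\omega}\,|P_i|\le\tfrac\delta5|P_i| .$$
Hence $e_i=|P_i-P^\star|$ satisfies
$$e_{i+1}\le\tfrac14e_i+\tfrac\delta4\big(\|P^\star\|+e_i\big)\le\tfrac12e_i+\tfrac\delta4\|P^\star\| .$$
Since $e_0=\|P^\star\|$, we get $e_I\le(2^{-I}+\delta/2)\|P^\star\|\le\delta\|P^\star\|$. ∎

### C.4 One level of acceleration

Fix $b\ge2$ and put
$$q=\frac1b,\quad\Gamma=(b^2-1)\gamma,\quad\zeta=\frac1{32b^2},\quad\delta=\frac\zeta{8b^3},\quad t_*=\lceil2b\ln(16b^3)\rceil .$$
Choose the sketch size so that
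$$\tau\gamma\omega\le2^{-38}b^{-24}.\tag{3}$$
This implies the hypothesis of Lemma C.3.

> **Algorithm 2 (One level).** Input: $g\in\mathcal T$ and a point $C$. Set $\hat X_0=\hat Z_0=C$.
>
> For $t=0,\dots,t_*$:
> 1. Set $\hat Y_t=(\hat X_t+q\hat Z_t)/(1+q)$.
> 2. Set $U_t=\mathrm{Refine}(g,\hat Y_t)$. If $t=t_*$, return $U_t$.
> 3. Set $\hat P_t=\mathrm{Sk}(P_t)$, where $P_t=\nabla g(U_t)$.
> 4. Set $\hat X_{t+1}=(1-q^2)\hat Y_t+q^2(C-\Gamma\hat P_t)$ and $\hat Z_{t+1}=(1-q)\hat Z_t+q(C-\Gamma\hat P_t)$.

**Lemma C.4.** If Refine uses a $\gamma$-solver, then Algorithm 2 is a $b^2\gamma$-solver. It uses $O(b\ln^2b)$ runs of the $\gamma$-solver and $O(b\ln^2b)$ sketches.

*Proof.* The counts follow from $t_*=O(b\ln b)$ and $I=O(\ln b)$.

Put $F=g_\gamma$, $P^\star=\nabla g_{b^2\gamma}(C)$ and $p=\|P^\star\|$. Define
$$\Phi(Y)=F(Y)+\frac{\|Y-C\|^2}{2\Gamma}.$$
This function is $1/\Gamma$-strongly convex and $b^2/\Gamma$-smooth. By (2), its minimizer is $Y^\star=C-\Gamma P^\star$, and $\nabla F(Y^\star)=P^\star$.

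For the analysis, define $X_t,Y_t,Z_t$ by steps 1 and 4 with each $\hat P_t$ replaced by $P_t$. The matrices $P_t=\nabla g(U_t)$ are those of the actual run. These sequences follow Nesterov's method on $\Phi$ with gradient errors $E_t=P_t-\nabla F(Y_t)$.

**Step 1: contraction with errors.** Let
$$\ell(X,Z)^2=2\Gamma\big(\Phi(X)-\Phi(Y^\star)\big)+\|Z-Y^\star\|^2 .$$
First consider an exact step from $(X,Z)$. Put $Y=(X+qZ)/(1+q)$, $G=\nabla\Phi(Y)$ and $Z'=(1-q)Z+qY$. The step is $X^+=Y-q^2\Gamma G$ and $Z^+=Z'-q\Gamma G$. Smoothness, strong convexity and convexity of the squared norm give
$$\Phi(X^+)\le\Phi(Y)-\tfrac12q^2\Gamma\|G\|^2,$$
$$\Phi(Y)\le(1-q)\Phi(X)+q\Phi(Y^\star)+\langle G,Y-(1-q)X-qY^\star\rangle-\tfrac q{2\Gamma}\|Y-Y^\star\|^2,$$
$$\|Z^+-Y^\star\|^2\le(1-q)\|Z-Y^\star\|^2+q\|Y-Y^\star\|^2-2q\Gamma\langle G,Z'-Y^\star\rangle+q^2\Gamma^2\|G\|^2 .$$
Multiply the first two inequalities by $2\Gamma$ and add the third. The inner products cancel because $Y-(1-q)X=qZ'$. We obtain $\ell(X^+,Z^+)^2\le(1-q)\ell(X,Z)^2$.

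A gradient error $E$ moves $X^+$ by $-q^2\Gamma E$ and $Z^+$ by $-q\Gamma E$. The function $\sqrt{2\Gamma(\Phi-\Phi(Y^\star))}$ is $b$-Lipschitz, since $\|\nabla\Phi\|^2\le2(b^2/\Gamma)(\Phi-\Phi(Y^\star))$. Writing $\ell_t=\ell(X_t,Z_t)$, we conclude that
$$\ell_{t+1}\le(1-q/2)\,\ell_t+\sqrt2\,q\Gamma\|E_t\|,\qquad\ell_0\le2b\Gamma p.\tag{4}$$
Strong convexity gives $\|X_t-Y^\star\|\le\ell_t$. Hence also $\|Y_t-Y^\star\|\le\ell_t$.

**Step 2: the errors stay small.** We show by induction that $|E_t|\le\zeta p$. Suppose this holds for all indices below $t$. By (4) and $\Gamma\le b^2\gamma$, every $j\le t$ satisfies
$$|\nabla F(Y_j)-P^\star|\le\frac{|Y_j-Y^\star|}\gamma\le b^2p\,\big(2be^{-j/(2b)}+3\zeta\big)\le3b^3p.\tag{5}$$
In particular, $|P_j|\le4b^3p$ for $j<t$.

Steps 1 and 4 of the algorithm take convex combinations with deterministic coefficients. Therefore
$$\hat Y_t-Y_t=-\Gamma\sum_{j<t}w_{tj}(\hat P_j-P_j)$$
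for deterministic weights $w_{tj}\ge0$ with $\sum_jw_{tj}\le1$. By (L2) and (L3), this difference has level $16b^{10}\gamma^2\omega p^2$.

Apply Lemma C.2 with $U=Y^\star$ and $s=\zeta^2/(576b^6)$. Using (5) and then (3),
$$|\nabla F(\hat Y_t)-\nabla F(Y_t)|^2\le72sb^6p^2+\frac{32b^{10}\tau\gamma\omega}s\,p^2\le\frac{\zeta^2p^2}8+\frac{\zeta^2p^2}8 .$$
So this difference is at most $\zeta p/2$, and $|\nabla F(\hat Y_t)|\le4b^3p$. Lemma C.3, applied conditionally on $\hat Y_t$, gives
$$|P_t-\nabla F(\hat Y_t)|\le4\delta b^3p=\zeta p/2 .$$
Adding the two bounds yields $|E_t|\le\zeta p$.

**Step 3: the output.** By (5) at $j=t_*$,
$$|P_{t_*}-P^\star|\le\big(\zeta+\tfrac18+\tfrac3{32}\big)p\le\tfrac14p .$$
This is the guarantee of a $b^2\gamma$-solver. ∎

### C.5 Proof of Theorem 5.5

**Building the solvers.** Let $x=L\gamma+16$ and $\ln b=\sqrt{\ln x\,\ln\ln x}$, so that $b\ge2$. Fix $0<a\le\gamma$. Let $J\ge0$ be the least integer with $ab^{-2J}\le1/(4L)$, and put $a_j=ab^{2(j-J)}$.

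Start from the trivial $a_0$-solver and apply Lemma C.4 $J$ times. This gives an $a$-solver. At scale $a_j$, condition (3) holds with deflated sketches of size $k_j=O(1+b^{12}\sqrt{\tau a_j})$.

Let $Q_j$ be the number of calls made by the $a_j$-solver. Then $Q_0=0$ and, for an absolute constant $c_1\ge3$,
$$Q_{j+1}\le c_1b\ln^2b\,\Big(Q_j+1+\frac{b^{12}\sqrt{\tau a_j}}r\Big).$$
We have $b^{J-j}\sqrt{a_j}=\sqrt a\le\sqrt\gamma$ and $b^J\le2b\sqrt{L\gamma}$. Unrolling the recursion gives
$$Q_J\le J\,(c_1\ln^2b)^J\Big(2b\sqrt{L\gamma}+\frac{b^{12}\sqrt{\tau\gamma}}r\Big).\tag{6}$$
Since $J=O(\sqrt{\ln x/\ln\ln x})$, the factor $J(c_1\ln^2b)^Jb^{12}$ is $\exp(O(\sqrt{\ln x\ln\ln x}))$.

With one-sided sketches we have $k_j=O(1+b^{24}\tau a_j)$ and $b^{J-j}a_j\le\gamma$. The last term in (6) then becomes $b^{24}\tau\gamma/r$.

**The outer chain.** Let $K$ be the least integer with $\gamma2^{-K}\le1/(4L)$. Put $\gamma_i=\gamma2^{-i}$ for $i\le K$, put $\gamma_{K+1}=0$, and let $f_0=f$.

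> **Algorithm 3 (Accelerated DC-LoRA).** For $i=0,\dots,K$:
> 1. Run the $\gamma_i$-solver on $(f,W^i)$ and call its output $X^i$.
> 2. Put $h_i=\gamma_i-\gamma_{i+1}$ and choose the smallest sketch size with $\tau h_i\omega\le\frac14$.
> 3. Merge: $W^{i+1}=W^i-h_i\,\mathrm{Sk}(\nabla f(X^i))$.
>
> Return $\widehat W=W^{K+1}$.

Condition on $W^i$. Write $h=h_i$, $F=f_{\gamma_{i+1}}$ and $P^\star=\nabla f_{\gamma_i}(W^i)$. The function $F$ lies in $\mathcal K_\tau$ and is $1/h$-smooth, including when $i=K$. By (2),
$$\nabla F(W^i-hP^\star)=P^\star,\qquad F(W^i-hP^\star)=f_{\gamma_i}(W^i)-\tfrac h2\|P^\star\|^2 .$$
The error $E=\nabla f(X^i)-P^\star$ satisfies $|E|\le\|P^\star\|/4$. Lemma 5.2 and smoothness give
$$\begin{aligned}\mathbb EF(W^{i+1})&\le F(W^i-hP^\star)+h\|P^\star\|\,|E|+\tfrac h2|E|^2+\tfrac12\tau h^2\omega\,|P^\star+E|^2\\&\le f_{\gamma_i}(W^i)+h\|P^\star\|^2\Big(-\frac12+\frac14+\frac1{32}+\frac{25}{128}\Big)\\&\le f_{\gamma_i}(W^i).\end{aligned}$$
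Chaining these inequalities yields $\mathbb Ef(\widehat W)\le f_\gamma(W^0)$, which is the claimed bound on the loss.

**Calls and ranks.** There are $K+1=O(\ln x)$ solver runs, each bounded by (6). The sizes of the merged sketches sum to $O(K+\sqrt{\tau\gamma})=O(\sqrt{\tau\gamma})$, or to $O(\tau\gamma)$ in the one-sided case. This proves both call bounds and the bound on the final rank.

Algorithm 2 passes to Refine its own input plus a combination of at most $t_*$ sketches. Refine adds one more sketch before calling the next level. Returned points and reference points of tilts also arise in this way. Hence every point differs from the current $W^i$ by a matrix of rank at most
$$2(t_*+1)\sum_{j<J}k_j=O\big(Jb^{13}\ln b\,\sqrt{\tau\gamma}\big).$$
This proves the remaining rank bound. ∎

## D Lower Bounds

Translate so that $W^0=0$. In each part we draw the loss at random, so it suffices to consider deterministic methods.

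### D.1 Proof of Theorem 5.6, parts 1 and 2 and the rank bound

**Lemma D.1.** Let $U$ be uniform on the sphere of radius $R$ in $\mathbb R^D$. Every estimate $\hat U$ computed from $M<D$ adaptive linear measurements of $U$ satisfies $\mathbb E\|\hat U-U\|^2\ge R^2(1-M/D)$.

*Proof.* By Gram–Schmidt we may assume that the measurement directions are orthonormal. Given the first $j$ answers, the unmeasured component of $U$ is uniform on a centered sphere in a space of dimension $D-j$. The next measurement therefore removes a fraction $1/(D-j)$ of its squared norm in expectation.

After $M$ measurements, the unmeasured component has expected squared norm $R^2(D-M)/D$ and conditional mean zero. The claim follows. ∎

Let $\Pi$ select $D$ entries of $W$. Put
$$\lambda=\min\{L,\tau/D\},\qquad f_U(W)=\tfrac\lambda2\|\Pi W-U\|^2 .$$
Then $f_U\in\mathcal F(L,\tau,R)$. Since $\|U\|=R$ is known, a function value amounts to one linear measurement of $U$. By Lemma D.1, a method that makes at most $D/2$ measurements has expected error at least $\lambda R^2/4$.

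For part 1, select an $s\times s$ block with $s=6rT$. A call gives at most $2rs+1\le3rs$ measurements, so $T$ calls give at most $s^2/2$.

For part 2, suppose that the method receives $B^\top\nabla f$. The other case follows by transposition. Select $D=4rT$ entries of one column. A call gives at most $r+1\le2r$ measurements, so $T$ calls give at most $D/2$.

For the rank bound, select a $2k\times2k$ block and take $U=RI/\sqrt{2k}$. If $W$ has rank at most $k$, so does $\Pi W$. The Eckart–Young theorem then gives $\|\Pi W-U\|^2\ge R^2/2$. ∎

### D.2 Proof of Theorem 5.6, part 3

The classical hard quadratic has trace of order $LT$, so it need not lie in our class. We use a smoothed maximum instead, as in Guzmán and Nemirovski (2015). We bound its trace through a hazard rate, as in Abernethy et al. (2015).

**The instance.** Let $x\in\mathbb R^D$ consist of $D=8T$ entries of $W$. Put
$$\rho=\frac R{\sqrt D},\qquad\delta=\frac\rho{16D},\qquad\beta=\frac{\ln(D+1)}\delta .$$
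Draw independent uniform signs $\xi_i$ and independent exponential variables $a_i$ with mean $\rho/16$. Let $y_i(x)=\xi_ix_i-a_i$, and define
$$h(x)=\mathbb E_\eta\max\Big\{-\rho,\ \max_i\big(y_i(x)+\eta_i\big)\Big\}.$$
Here the $\eta_i$ are independent, with density $\psi(u)\propto e^{-\beta u}$ on $[-\delta,0]$. The function $h$ is convex. It attains its minimum $-\rho$ at the point $-\rho\xi$, which has norm $R$.

Let $\Psi(u)=\Pr(\eta_i>u)$. A direct calculation gives $\psi\le\beta(\Psi+1/D)$.

Let $M_i$ be the maximum of all terms other than the $i$-th, including $-\rho$. Regarding $h$ as a function of $y$, we have $\partial_ih=\mathbb E\Psi(M_i-y_i)$. These partial derivatives are Lipschitz and sum to at most $1$. Almost everywhere,
$$\operatorname{tr}\nabla^2h=\sum_i\mathbb E\psi(M_i-y_i)\le\beta\sum_i\big(\partial_ih+1/D\big)\le2\beta .$$
Hence $f=Lh/(2\beta)$ has Hessian trace at most $L$. It is therefore $L$-smooth and belongs to $\mathcal F(L,\tau,R)$.

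**Few coordinates are ever seen.** Call $i$ *active* at $x$ if $y_i(x)\ge\max_jy_j(x)-\delta$. Deleting an inactive term does not change $h$ in a neighborhood of $x$.

Condition on $\xi$ and mark indices as follows. At each query, let $y^*$ be the largest $y_i$ among the unmarked indices, if any remain. Mark every unmarked $i$ with $y_i\ge y^*-\delta$, and disclose its $a_i$. Every active index is then marked, so the disclosed data determine the answer to the query.

Now condition also on the earlier disclosures, on $y^*$, and on the index that attains it. The other unmarked $a_i$ are independent exponentials, each conditioned to exceed a known threshold. By memorylessness, their densities are at most $16/\rho$. Each is therefore marked with probability at most $16\delta/\rho=1/D$.

So a query marks at most two indices in expectation, and $T$ queries mark at most $D/4$. Consequently, some fixed index $i$ is ever active with probability at most $1/4$.

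**Its sign stays unknown.** Flipping $\xi_i$ preserves the law of the instance. With probability at least $1/2$, the index $i$ is never active in either the original run or the flipped run. On this event, induction over the queries shows that the two runs coincide and return the same point $\hat x$. The event is invariant under the flip, so $\Pr(\xi_i\hat x_i\ge0)\ge1/4$.

We always have
$$h(\hat x)+\rho\ge(\rho-\delta)\,\mathbf 1\{\xi_i\hat x_i\ge0\}-a_i .$$
Therefore $\mathbb Eh(\hat x)+\rho\ge(\rho-\delta)/4-\rho/16\ge\rho/8$. It follows that
$$\mathbb Ef(\widehat W)-f^\star\ge\frac{L\rho}{16\beta}=\frac{LR^2}{256\,D^2\ln(D+1)}=\frac{LR^2}{2^{14}\,T^2\ln(8T+1)} .$$
This proves part 3. ∎
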